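# Minimax Classification with Low-Order Interactions: A Smoothness Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many observations are needed for classification when the conditional probability is a sum of α-smooth functions of at most r out of d features, with d large and no sparsity assumed. For uniform or comparable features there is a sharp threshold. The sample size for a fixed accuracy has order $\log d$ if $2\alpha\ge r$, and order $d^{r(r-1)/(2\alpha)}$ if $2\alpha<r$. In the first case we also find the exact power of $(\log d)/n$ in the minimax risk, and model selection attains it without knowledge of α or r. For arbitrary feature distributions and $2\alpha>r$, the sample size is $d^{\,r-1+r(r+1)/(2\alpha)}$ up to logarithmic factors. The main tool is an approximation of bounded low-order functions by decision trees whose depth depends on neither the dimension nor the resolution.

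**Index Terms**—Curse of dimensionality, decision trees, functional ANOVA, minimax rates of convergence, model selection, nonparametric classification.

## I. Introduction

### A. The Price of the Feature Dimension

Suppose we observe n independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$, and write $f(x)=P(Y=1\mid X=x)$. Yang [17] studied the classes $S_r(\alpha;C)$ of sums of r-variate Sobolev functions of smoothness α. He showed that model selection classifies at the optimal rate $n^{-\alpha/(2\alpha+r)}$. This exponent is free of d. The constant in front is not, since there are $\binom dr$ components.

For which orders r and smoothness levels α is the dependence on d really mild? Counting components does not settle this. Their sum is a probability, so they cannot all be large at the same point. However, different components can be large at different points, and the value of one feature can serve as an address that selects which other features matter. Smoothness limits the number of addresses.

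With the usual ANOVA normalization of the components, we obtain the following sample sizes for a small fixed regret.

| Features | Smoothness | Order of the sample size |
|---|---|---|
| comparable to uniform | $2\alpha\ge r$ | $\log d$ |
| comparable to uniform | $2\alpha<r$ | $d^{r(r-1)/(2\alpha)}$ |
| arbitrary | $2\alpha>r$ | $d^{\,r-1+r(r+1)/(2\alpha)}$, up to logarithms |

With one derivative, for example, pairwise interactions cost $\log d$ observations and three-way interactions cost $d^3$. We also find the exact order for the unnormalized classes $S_r(\alpha;C)$.

### B. Boundedness in Place of Sparsity

Interaction models in fixed dimension were treated by Stone [16]. For growing d, bounds of order $d^rn^{-2\alpha/(2\alpha+r)}$, up to logarithms, are given in [3]. For $d\ge n$, exact or approximate sparsity is usually assumed [3], [18]. Raskutti, Wainwright and Yu [15] observed that a global bound on an additive function can improve the rate.

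The closest results concern discrete features. A bounded low-degree function on $\{-1,1\}^d$ is close to a function of few variables [7]. Eskenazis and Ivanisvili [8] showed that it can be learned from $O(\log d)$ examples; see also [9]. Extensions to fixed finite alphabets appear in [6], [13]. For continuous features the resolution plays the role of the alphabet size, and it may have to grow with d. Our results depend on finding its exact effect, which is why we use trees in place of a fixed set of variables. Tree approximations on product spaces were studied for Boolean-valued functions of bounded influence in [11].

## II. Method of Estimation

### A. Target Classes

Write $[d]=\{1,\dots,d\}$. Under Lebesgue measure on $[0,1]^d$, a function g has orthogonal ANOVA components
$$g_S=\Pi_Sg=\sum_{T\subset S}(-1)^{|S\setminus T|}E[g\mid x_T],\qquad S\subset[d].$$
It has *order at most r* if $g_S=0$ for $|S|>r$. The $\Pi_S$ are mutually orthogonal projections, so any functions $u_S$ satisfy
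$$\Big\|\sum_S\Pi_Su_S\Big\|_2^2\le\sum_S\|u_S\|_2^2.\tag{1}$$

Fix integers $r,\alpha\ge1$ and $C>0$, and let $|g|_\alpha^2=\sum_{|l|=\alpha}\int|D^lg|^2$. For nonnegative $b=(b_1,\dots,b_r)$, let $\mathcal A_b$ consist of the functions $f:[0,1]^d\to[0,1]$ of order at most r with
$$|f_S|_\alpha\le Cd^{\,b_{|S|}}\quad\text{for }1\le|S|\le r.$$
Our main class is $\mathcal A=\mathcal A_0$. The choice $b_s=r-s$ will correspond to $S_r(\alpha;C)$.

### B. Condition on the Features

**Assumption 1.** X has a density h, and for a constant $A\ge1$ we have $\int g^2h\le A\int g^2$ for all g of order at most r.

This holds if $h\le A$, as in [17]. It also holds if every 2r features are independent and uniform. Constants in $\lesssim$ and $\asymp$ may depend on $r,\alpha,C,A,b$, but never on n, d or f.

As in [17], the mean error probability regret (MEPR) of a classifier is its expected error probability minus the Bayes error. The plug-in classifier of an estimator $\hat f$ satisfies
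$$\mathrm{MEPR}\le2\big(E\|\hat f-f\|_{L_2(h)}^2\big)^{1/2}.\tag{2}$$
It therefore suffices to prove upper bounds for estimation and lower bounds for classification.

### C. Approximating Families

For $m=1,2,4,\dots$, divide $[0,1]^S$ into cubes of side $1/m$. Let $P_m$ be the orthogonal projection onto functions that, on each cube, are polynomials of degree less than α in each variable. Put $\Delta_1=P_1$ and $\Delta_m=P_m-P_{m/2}$. The standard bound $\|g-P_mg\|_2\lesssim m^{-\alpha}|g|_\alpha$ gives
$$\|\Delta_mf_S\|_2\lesssim d^{\,b_{|S|}}m^{-\alpha},\qquad f\in\mathcal A_b.\tag{3}$$

An *atom* is a function $\Pi_S\varphi$, where φ is an $L_2$-normalized product of Legendre polynomials on one such cube. For $1\le q,V,N\le n$, the family $G(q,V,N)$ consists of the functions $\beta_0+\sum_{\nu\le N}\beta_\nu\varphi_\nu$, clipped to $[0,1]$, such that:

- each $\varphi_\nu$ is an atom with $|S|\le q$, degrees below q, and $m\le n$;
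- the atoms involve at most V variables altogether;
- each $\beta_\nu$ lies in $n^{-2}\mathbb Z\cap[-1,1]$.

Listing the variables first and the atoms afterwards shows that
$$\log|G(q,V,N)|\lesssim V\log d+qN\log n.\tag{4}$$
Members of this family receive complexity $\log|G(q,V,N)|+3\log n$.

### D. Selection Criterion and Resolvability

We use Barron's complexity regularization [2].

**Lemma 1.** Let a finite list of $[0,1]$-valued functions g have complexities with $\sum e^{-C_g}\le1$. If $\hat f$ minimizes $\sum_i(Y_i-g(X_i))^2+C_g$, then
$$E\|\hat f-f\|_{L_2(h)}^2\le3\min_g\big\{\|g-f\|_{L_2(h)}^2+C_g/n\big\}.$$

*Proof of Lemma 1:* Put $W_i(g)=(Y_i-g(X_i))^2-(Y_i-f(X_i))^2$ and $\delta=g-f$. Hoeffding's lemma gives
$$E[e^{-W_i}\mid X_i]\le e^{-\delta(X_i)^2/2}\le1-\delta(X_i)^2/3.$$
Hence $E\sum_g\exp\{n\|g-f\|_{L_2(h)}^2/3-\sum_iW_i(g)-C_g\}\le1$. By Jensen's inequality,
$$\tfrac n3E\|\hat f-f\|_{L_2(h)}^2\le E\Big[\sum_iW_i(\hat f)+C_{\hat f}\Big].$$
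The right side is at most $n\|g-f\|_{L_2(h)}^2+C_g$ for every g. ∎

## III. Tools for the Risk Bounds

We use Bonami's inequality [14]: a polynomial p of degree at most r in independent random signs satisfies $Ep^4\le9^r(Ep^2)^2$. Combined with Hölder's inequality $\|p\|_2^3\le\|p\|_1\|p\|_4^2$, it gives $\|p\|_2\le3^r\|p\|_1$.

### A. Few Features Matter at Any One Point

The first step adapts the $L_1$-influence argument of [1], [10].

**Lemma 2.** If $f:[0,1]^d\to[0,1]$ has order at most r, then for almost every x,
$$\sum_j\Big(\sum_{S\ni j}f_S(x)^2\Big)^{1/2}\le r^230^r.$$

*Proof of Lemma 2:* Let $p(u)=\sum_Sf_S(x)\prod_{j\in S}u_j$. For $u\in[0,1]^d$ this is the average of $E[f\mid x_T]$ over a random set T that contains each j independently with probability $u_j$. Thus $0\le p\le1$ there.

Chebyshev's growth bound along lines through $(\frac12,\dots,\frac12)$ gives $|p|\le10^r$ on $[-2,2]^d$. For sign vectors $\sigma,\sigma'$, apply Markov's derivative bound to $\lambda\mapsto p(\sigma+\lambda\sigma')$ on $[-1,1]$. Maximizing over $\sigma'$ gives $\sum_j|\partial_jp(\sigma)|\le r^210^r$. Now average over σ and use $\|\partial_jp\|_2\le3^r\|\partial_jp\|_1$. ∎

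Fix m. A *cell* w assigns values in $[m]$ to a set $S(w)$ of variables, called its support. We regard w both as a set of pairs (variable, value) and as a cube in $[0,1]^{S(w)}$. Two cells are *compatible* if they agree on their common variables. A family $\mathcal R$ of cells of sizes $1,\dots,r$ is *k-local* if, for every $\xi\in[m]^d$, its members contained in ξ involve at most k variables altogether.

**Lemma 3.** Let f be as in Lemma 2, and let T be $P_m$ or $\Delta_m$. Define the energy of a nonempty cell by $\mathcal E(w)=\int_w(Tf_{S(w)})^2$. For every $k\ge1$ there is a k-local family $\mathcal R$ with $\sum_{w\notin\mathcal R}\mathcal E(w)\lesssim1/k$, uniformly in m.

*Proof of Lemma 3:* Put $a(w)^2=m^{|w|}\mathcal E(w)$. Then $a(w)$ is at most a constant times the average of $|f_{S(w)}|$ over the dyadic parent of w (over w itself if $m=1$). Average Lemma 2 over the parent of ξ. By Jensen's inequality there is a constant B with
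$$\sum_j\Big(\sum_{w\subset\xi,\ j\in S(w)}a(w)^2\Big)^{1/2}\le B\quad\text{for all }\xi.\tag{5}$$

Let $B'=2^{3r/2}B$ and $\tau=B'/k$. For each j, choose weights $p_j(w)\in[0,a(w)^2]$ on the cells involving j, with the largest possible sum subject to
$$L_j(z):=\sum_{w\supset z}m^{-|w\setminus z|}p_j(w)\le\tau^2\quad\text{for every cell }z,$$
including the empty cell. We claim that for every ξ and any cells $z_j\subset\xi$,
$$\sum_jL_j(z_j)\le B'\tau.\tag{6}$$

Let U be a uniformly random subset of $[d]$. Let $\xi'$ equal ξ on U and have independent uniform coordinates elsewhere. Let $Z_j$ be the sum of $p_j(w)1\{w\subset\xi'\}$ over the cells $w\supset z_j$ with $S(w)\cap U=S(z_j)$. Then $EZ_j\ge2^{-r}L_j(z_j)$.

Condition on U and on $w\subset\xi'$ for one such w. Any such cell $w'$ then lies in $\xi'$ with probability 0 or $m^{-|w'\setminus w|}$. Grouping by $z=w\cap w'$ bounds the conditional mean of $Z_j$ by $\sum_{z\subset w}L_j(z)\le2^r\tau^2$. So $EZ_j^2\le2^r\tau^2EZ_j$, and Hölder's inequality gives
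$$E\sqrt{Z_j}\ge\frac{(EZ_j)^{3/2}}{(EZ_j^2)^{1/2}}\ge\frac{L_j(z_j)}{2^{3r/2}\tau}.$$
Since $\sum_j\sqrt{Z_j}\le B$ by (5), the claim follows.

Put w in $\mathcal R$ if, for every $j\in S(w)$, some $z\subset w$ has $L_j(z)=\tau^2$. By (6), $\mathcal R$ is k-local. If $w\notin\mathcal R$, then for some $j\in S(w)$ no constraint involving $p_j(w)$ is tight. Maximality forces $p_j(w)=a(w)^2$. Therefore
$$\sum_{w\notin\mathcal R}\mathcal E(w)\le\sum_jL_j(\emptyset)\le B'\tau=B'^2/k.\qquad∎$$

### B. Counting Addresses

The next lemma sorts the cells by their number t of address variables. Its decision tree follows the hitting-set argument of Nisan and Smolensky (see [5]). Its pointers resemble Bourgain's boosters (see [14]).

**Lemma 4.** Let $\mathcal R$ be k-local, with $k\ge1$.

1) For every cell z there is a set $H(z)$ of at most k variables outside $S(z)$ that meets the support of every $w\in\mathcal R$ compatible with z and not contained in z.

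2) Each $w\in\mathcal R$ can be given a type $t\in\{0,\dots,|w|-1\}$ with the following properties. The cells of size s and type t
- have $\lesssim k^{s-t}m^t$ distinct supports,
- number $\lesssim k^{s-t}m^s$, and
- involve $\lesssim km^t$ variables.

*Proof of Lemma 4:* For 1), take a maximal collection of the cells in question whose supports are disjoint outside $S(z)$. They lie in a common ξ, so they involve at most k variables. Let $H(z)$ consist of those outside $S(z)$.

For 2), examine ξ in r rounds. If z has been read so far, read the variables of $H(z)$ one at a time. The set Q of variables read has size at most rk. It contains $S(w)$ whenever $w\in\mathcal R$ and $w\subset\xi$. For uniform ξ define
$$q_j(z)=P(j\in Q\mid z\subset\xi),\qquad\text{so that}\quad\sum_jq_j(z)\le rk.$$

*Pointers.* Put $\eta_u=2^{-(r+1)(r-u)}/r!$ for $0\le u\le r$. Let y be a cell of size at most r with support disjoint from $S(z)$. Call y a *pointer to j over z* if $q_j(z\cup y)\ge\eta_{|y|}$, while $q_j(z\cup y')<\eta_{|y'|}$ for every $y'\subsetneq y$.

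Conditionally on z, the ANOVA component of $1\{j\in Q\}$ on $S(y)$, evaluated at a pointer y, is
$$\sum_{y'\subset y}(-1)^{|y\setminus y'|}q_j(z\cup y')\ge\eta_0/2.$$
By Parseval's identity, the pointers to j over z satisfy $\sum_ym^{-|y|}\le4q_j(z)/\eta_0^2$. Hence, for each z,
$$\#\{(j,y):y\text{ is a pointer to }j\text{ over }z,\ |y|=u\}\lesssim km^u.\tag{7}$$

For every pointer y to j over z we also have
$$q_i(\emptyset)\gtrsim m^{-|z\cup y|}\quad\text{for all }i\in S(y)\cup\{j\}.\tag{8}$$
This is immediate for $i=j$. For $i\in S(y)$, let $y'$ be y with variable i removed. Then $q_j(z\cup y)-q_j(z\cup y')\ge\eta_0/2$. Resetting $\xi_i$ can change Q only if i is read. So $q_i(z\cup y')\ge\eta_0/2$, which gives (8).

*Describing a cell.* Fix $w\in\mathcal R$ of size s. Given $w\subset\xi$, some reading order $j_1,\dots,j_s$ of its variables has probability at least $1/r!$. When this order occurs, changing the values of $j_l,\dots,j_s$ does not affect the decision to read $j_l$. Thus $q_{j_l}(z')\ge1/r!$ whenever $z'\subset w$ involves $j_1,\dots,j_{l-1}$.

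Start with $z=\emptyset$ and go through $l=s,s-1,\dots,1$. If $j_l\in S(z)$, skip it. Otherwise the restriction of w to $\{j_1,\dots,j_{l-1}\}\setminus S(z)$ contains a pointer y to $j_l$ over z. Record $(j_l,y)$ and replace z by $z\cup y$. Define the type t as the final size of z.

Each variable of w is either recorded as some $j_l$ or ends in z, and never both. So there are $s-t\ge1$ records. By (7), the number of possible sequences of records is $\lesssim k^{s-t}m^t$. A sequence determines $S(w)$ and t of the values of w, which gives the first two counts. By (8), every variable of w has $q_i(\emptyset)\gtrsim m^{-t}$. Since $\sum_iq_i(\emptyset)\le rk$, the third count follows. ∎

### C. Lower Bounds for the Regret

**Lemma 5.** Fix the distribution of X, and take norms and inner products with respect to it. Let F be a random function with finitely many possible values. Let $\mathcal G$ be an event of probability at least $1/2$, determined by F, on which $\frac12+F$ belongs to the target class, $\|F\|_1\ge u$ and $\|F\|_2\le v$. Suppose that, for some $\Lambda\ge8nv^2+3$,
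$$P\big(\mathcal G,\ \langle F,g\rangle\ge u/2\big)\le e^{-\Lambda}\quad\text{whenever }|g|\le1.$$
Then every classifier has MEPR at least $u/4$ somewhere in the class.

*Proof of Lemma 5:* Use the law of F given $\mathcal G$ as a prior. A classifier $\hat g$ with values $\pm1$ has regret $\|F\|_1-\langle F,\hat g\rangle$. Comparison with $f\equiv\frac12$ and the chi-square bound show that the sample carries information at most $4nv^2$ about F. Fano's inequality gives
$$P(\langle F,\hat g\rangle\ge u/2)\le\frac{4nv^2+\log2}{\Lambda-\log2}\le\frac12.\qquad∎$$

Fix a smooth ψ supported in $(0,1)$, odd about $1/2$, with $\max|\psi|=1$. Put $\psi_{m,c}(x)=\psi(mx-c+1)$. A *term* is a product $\pm a\prod_{j\in S}\psi_{m_j,c_j}(x_j)$. Its *box* is the set where each $x_j$, $j\in S$, lies in the $c_j$th of $m_j$ equal intervals. A term is a pure S-component, with squared seminorm $\lesssim a^2(\max m_j)^{2\alpha}$ times the volume of its box.

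Call a sum F of terms *regular* if the pairs $(S,c)$ are distinct, a and $|S|\le r$ are common to all terms, each variable has a single resolution $m_j$, and every x lies in the same number L of boxes. In that case
$$\|F\|_1\asymp\|F\|_2\asymp a\sqrt L.\tag{9}$$
The $L_2$ statement follows from orthogonality. For the $L_1$ statement, condition on the intervals containing the coordinates and on the absolute values of the bumps. The signs of the bumps are then independent, so Bonami's inequality gives $\|F\|_4^4\le9^ra^4L^2$, and Hölder's inequality applies.

**Lemma 6.** Let X be uniform, and let $e_{\nu,\ell}$ ($\nu\le N$, $\ell\le D$) be orthogonal functions of equal norm. Let $F=\sum_\nu\sigma_\nu e_{\nu,\ell_\nu}$, with independent uniform signs $\sigma_\nu$ and indices $\ell_\nu$, and put $v=\|F\|_2$. Suppose F is always regular, and $\frac12+F$ is in the target class with probability at least $1/2$. There is a constant $c_0>0$ such that the minimax MEPR is at least $c_0v$ whenever
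$$nv^2+1\le c_0N\log(2D).$$

*Proof of Lemma 6:* By (9) and Lemma 5, it suffices to show that for fixed $\lambda>0$ and $\|g\|_2\le1$,
$$P(\langle F,g\rangle\ge\lambda v)\le\exp\{-c_\lambda N\log(2D)\}.$$
Let $g_{\nu,\ell}$ be the coefficients of g in the normalized system. Then $\langle F,g\rangle=vN^{-1/2}\sum_\nu\sigma_\nu g_{\nu,\ell_\nu}$. Hoeffding's inequality gives the bound $e^{-\lambda^2N/2}$, which suffices for bounded D.

For large D, call $(\nu,\ell)$ heavy if $|g_{\nu,\ell}|>\lambda/(2\sqrt N)$. At most $4N/\lambda^2$ pairs are heavy, so the number T of heavy pairs $(\nu,\ell_\nu)$ satisfies $ED^T\le e^{4N/\lambda^2}$. By Cauchy–Schwarz, $\langle F,g\rangle\ge\lambda v$ forces $T\ge\lambda^2N/4$. Markov's inequality gives the required bound. ∎

## IV. Main Results

### A. The Smoothness Threshold

Let $n^*(\mathcal F,\epsilon)$ be the least n for which some classifier has MEPR at most ε for all $f\in\mathcal F$ and all h satisfying Assumption 1. Let $\mu_s$ be the largest $\mu\ge0$ with
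$$2\alpha\mu\le2b_s+(s-1)\min(\mu,1).\tag{10}$$

**Theorem 1.** For every sufficiently small fixed $\epsilon>0$, as $d\to\infty$,
$$n^*(\mathcal A_b,\epsilon)\asymp\log d+\max_{1\le s\le r}d^{\,s\mu_s},$$
with constants that may also depend on ε. In particular,
$$n^*(\mathcal A,\epsilon)\asymp\begin{cases}\log d,&2\alpha\ge r,\\ d^{\,r(r-1)/(2\alpha)},&2\alpha<r.\end{cases}$$

*Remarks:*

1) The same orders hold for estimating f. The lower bounds hold even if X is known to be uniform.

2) The logarithmic side includes $2\alpha=r$, where the components need not be continuous. At $r=2\alpha+1$ the sample size is already of order $d^r$.

*Proof of Theorem 1:* Put $M_s=d^{\mu_s}$. The right side of (10) minus the left side is concave in μ, with integer slopes. It vanishes at $\mu_s$ and is negative afterwards, so its slopes beyond $\mu_s$ are at most $-1$. Thus
$$d^{2b_s}\min(m,d)^{s-1}m^{-2\alpha}\le M_s/m\quad\text{for }m\ge M_s,\tag{11}$$
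with equality at $m=M_s$.

*Upper bound.* Every support in a k-local family meets $H(\emptyset)$, so at most $kd^{s-1}$ supports have size s. Combined with Lemma 4, their number is $\lesssim k^r\min(m,d)^{s-1}$. For $m\ge M_s$, Lemma 3, (3) and (11) now give
$$\sum_{|S|=s}\|\Delta_mf_S\|_2^2\lesssim\inf_{k\ge1}\Big(\frac1k+\frac{k^rM_s}m\Big)\lesssim\Big(\frac{M_s}m\Big)^{1/(r+1)}.$$
Fix $\delta>0$ and s. Summing over the levels yields a dyadic $m=O_\delta(M_s)$ with $\sum_{|S|=s}\|f_S-P_mf_S\|_2^2\le\delta$ for all $f\in\mathcal A_b$. Apply Lemma 3 to $P_m$ with $k=O(1/\delta)$, so that the cells outside $\mathcal R$ have energy at most δ.

Grow a tree of depth s from the empty cell. The children of z extend it by one variable of $H(z)$ and one of the m values. Every cell of $\mathcal R$ of size s is a leaf. There are at most $(km)^s$ leaves, and describing the tree takes $O_\delta(m^{s-1}\log d)$ nats.

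On each leaf, $P_mf_S$ is a polynomial with root mean square at most $2^r$. Replace it by zero if the leaf is not in $\mathcal R$. Otherwise round it with mean square error at most $\delta k^{-s}$. This takes $O_\delta(1)$ nats per leaf and adds squared error at most δ.

Do this for each s, apply $\Pi_S$ to each piece, round the constant $f_\emptyset$, and clip the sum to $[0,1]$. By (1) and Assumption 1, we obtain a list that approximates every $f\in\mathcal A_b$ within squared $L_2(h)$ error $O(\delta)$. The logarithm of its size is
$$O_\delta\Big(\sum_s(M_s^{s-1}\log d+M_s^s)\Big)=O_\delta\big(\log d+\max_sM_s^s\big).$$
Lemma 1 and (2), with δ a small multiple of $\epsilon^2$, give the upper bound.

*Lower bound.* Let a be a small constant. Lemma 6 with $N=1$, $D=d$ and $e_{1,\ell}=a\psi(x_\ell)$ shows that $n^*\gtrsim\log d$.

Now suppose $\mu_s>0$. Put $m=\lfloor M_s\rfloor$ and $d'=\min(m,\lfloor d/s\rfloor)$. Take s disjoint groups of variables, each indexed by the residues modulo $d'$. Let $j_1$ be a fixed variable of group 1. For $c\in[m]^s$, let $j_{l+1}$ be the variable of group $l+1$ with index $c_l\bmod d'$, and define
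$$e_c(x)=a\prod_{l=1}^s\psi_{m,c_l}(x_{j_l}),\qquad F=\sum_c\sigma_ce_c.$$
Each x lies in exactly one box, because $x_{j_1}$ determines $c_1$, hence $j_2$, hence $c_2$, and so on. Thus F is regular and $|F|\le a$.

Each set S carries $\lesssim m^s/d'^{\,s-1}$ terms. By the equality case of (11),
$$|F_S|_\alpha^2\lesssim a^2m^{2\alpha}/d'^{\,s-1}\lesssim a^2d^{2b_s}.$$
So $\frac12+F\in\mathcal A_b$ for small a. Lemma 6 with $N=m^s$ and $D=1$ gives $n^*\gtrsim M_s^s$.

Finally, when $b=0$ we have $\mu_s=0$ if $2\alpha\ge s$, and $\mu_s=(s-1)/(2\alpha)$ otherwise. ∎

### B. Adaptive Rate of Convergence Above the Threshold

For $2\alpha\ge r$, define
$$\kappa=2+\max_{0\le t\le r-1}\frac{t(r+1-t)}{2\alpha-t},\qquad\gamma=\frac{(r+1)(2\alpha+r)}{2\alpha},$$
where t is an integer. Let $\hat f$ be the estimator of Lemma 1 for the families of Section II.C. It does not depend on r, α, C or h.

**Theorem 2.** Let $2\alpha\ge r$, let n be sufficiently large, and let $d\ge n$. Under Assumption 1,
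$$\sup_{f\in\mathcal A}E\|\hat f-f\|_{L_2(h)}^2\lesssim\min\Big\{1,\Big(\frac{\log d}n\Big)^{1/\kappa}\Big\}+\Big(\frac{\log n}n\Big)^{1/\gamma}.$$
For uniform X, every classifier satisfies
$$\sup_{f\in\mathcal A}\mathrm{MEPR}^2\gtrsim\min\Big\{1,\Big(\frac{\log d}n\Big)^{1/\kappa}\Big\}+\frac{n^{-1/\gamma}}{(\log n)^{r/(r+1)}}.$$

*Remarks:*

1) By (2), the term involving d is sharp for both estimation and classification. For small ε and $d\ge d_0(\epsilon)$, it gives $n^*(\mathcal A,\epsilon)\asymp\epsilon^{-2\kappa}\log d$ with constants free of ε. The other terms differ by less than a factor $\log n$, a gap that we do not close.

2) We have $\kappa=2$ for $r=1$, $\kappa=4\alpha/(2\alpha-1)$ for $r=2$, and $\kappa=2\alpha/(\alpha-1)$ for $r=3$. When α is large and $r\ge2$, the hardest targets use about half the variables of each interaction as an address.

*Proof of Theorem 2:* For $0<\epsilon\le1$ and $0\le t<r$, put $m_t=\epsilon^{-(r+1-t)/(2\alpha-t)}$. Then
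$$\epsilon^{-1}m_t^t\le\epsilon^{1-\kappa},\qquad\epsilon^{t-r}m_t^r\le\epsilon^{1-\gamma}.\tag{12}$$
The first inequality is the definition of κ. With $s=r-t$, the second follows from
$$(s+1)\Big(1+\frac r{2\alpha-r+s}\Big)\le\gamma.$$
Here equality holds at $s=r$. The left side increases with s if $2\alpha>r$, and it equals $r+1+s+r/s\le2r+2=\gamma$ if $2\alpha=r$. Since $s+1\ge2$ and $t<r$, the same display shows that $\kappa<\gamma$.

*Upper bound.* For dyadic m, put
$$\rho_t(m)=\max(m/m_t,\,m_t/m),\qquad k_m=\epsilon^{-1}\min_t\rho_t(m)^{1/(2r)}.$$
Apply Lemmas 3 and 4 to $\Delta_m$ with $k=k_m$. Keep the cells of type t if $m\le m_t$, and discard all other cells. By (3), the count of supports, and $2\alpha-t\ge1$, the energy discarded at level m is
$$\lesssim\frac1{k_m}+\sum_{t:\,m>m_t}k_m^{r-t}m^{t-2\alpha}\lesssim\epsilon\sum_t\rho_t(m)^{-1/(2r)}.$$
Write $f=f_\emptyset+\sum_m\sum_{S\ne\emptyset}\Pi_S\Delta_mf_S$. Use (1) within each level and the triangle inequality across levels. The kept cells then give an approximation with squared $L_2$ error $\lesssim\epsilon$.

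Each kept cell contributes at most $\alpha^r$ atoms, with coefficients in $[-1,1]$. By Lemma 4 and (12), the number of atoms is
$$N\lesssim\sum_t\sum_{m\le m_t}k_m^{r-t}m^r\lesssim\epsilon^{1-\gamma}.$$

The kept cells of type $t\ge1$ involve $\lesssim\sum_{m\le m_t}k_mm^t\lesssim\epsilon^{-1}m_t^t$ variables. Those of type 0 involve $\lesssim\epsilon^{-1}m_0^{1/(2r)}$ variables, and $m_0^{1/(2r)}\le m_1$ when $r\ge2$. So for $r\ge2$ the number of variables is $V\lesssim\epsilon^{1-\kappa}$.

For $r=1$ the oscillations of the components add, so $\sum_j\|f_{\{j\}}\|_\infty\le1$. In this case, first delete the components of $L_2$ norm at most ε. This costs squared error at most ε. It leaves a conditional expectation of f, still in $\mathcal A$, with $V\le1/\epsilon=\epsilon^{1-\kappa}$ variables.

Take $\epsilon=(\log d/n)^{1/\kappa}+(\log n/n)^{1/\gamma}$. We may assume $\epsilon\le1$, since the risk never exceeds 1. For large n, the numbers N, V and $m_t$ are at most n. Rounding the coefficients changes the approximation by at most $2/n$ in $L_2$. By (4), the complexity is $\lesssim V\log d+N\log n\lesssim n\epsilon$. Lemma 1 and Assumption 1 give the upper bound.

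*Lower bound, second term.* Below, $c>0$ is a small constant and K is a large constant chosen after c. Put
$$m=\lceil Kn^{1/(2\alpha+r)}\rceil,\qquad a=cm^{-\alpha},\qquad k=\big\lfloor(m^{2\alpha}/\log(2m))^{1/(r+1)}\big\rfloor.$$
Take r disjoint groups of k variables. Let F be the sum, with random signs, of all $N=(km)^r$ terms of resolution m that use one variable from each group. Then F is regular with $L=k^r$, and $|F_S|_\alpha\lesssim c$.

In each of the m intervals, choose one point where the bump equals 1 and one where it equals $-1$. Call these points peaks. Since F is affine in the vector of bumps of each variable, $|F|$ is maximized on the grid of $(2m)^{rk}$ points whose coordinates are peaks. Hoeffding's inequality and a union bound, as in the Kahane–Salem–Zygmund construction [12], give
$$\|F\|_\infty\lesssim a\big(k^{r+1}\log(2m)\big)^{1/2}\le c$$
with probability at least $1/2$. Also $nv^2\le K^{-(2\alpha+r)}N$. So Lemma 6 applies, with $v^2\asymp n^{-1/\gamma}(\log n)^{-r/(r+1)}$.

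*Lower bound, first term.* Since $\kappa<\gamma$, the second term dominates when $d<n^2$. So assume $d\ge n^2$. Let t attain the maximum defining κ, let $s=r-t$, and put
$$k=\lceil K(n/\log d)^{1/\kappa}\rceil,\quad m=\lfloor k^{(s+1)/(2\alpha-t)}\rfloor,\quad a=ck^{-(s+1)/2},\quad D=\lfloor\sqrt d/2\rfloor.$$
The same union bound provides signs $\omega_i$, $i\in[k]^s$, such that
$$\Big|\sum_i\omega_i\,y_{1,i_1}\cdots y_{s,i_s}\Big|\lesssim k^{(s+1)/2}\quad\text{on }[-1,1]^{sk}.\tag{13}$$

Use $x_1,\dots,x_t$ as address variables. Reserve further variables $j'(l,i)$ for $2\le l\le s$ and $i\le k$. For each $\nu=(u,i_1)\in[m]^t\times[k]$, reserve D more variables $j(\nu,\ell)$. There are $N=km^t\asymp k^{\kappa-1}=o(n)$ indices ν, so d variables suffice. Define
$$e_{\nu,\ell}=a\Big(\prod_{l\le t}\psi_{m,u_l}(x_l)\Big)\psi(x_{j(\nu,\ell)})\sum_{i_2,\dots,i_s}\omega_i\prod_{l=2}^s\psi(x_{j'(l,i_l)}).$$

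The resulting F is regular with $L=k^s$, so $v^2\asymp1/k$. Only one address u is active at any x, and (13) gives $\|F\|_\infty\lesssim c$. Each nonzero component is a single term, with squared seminorm $\lesssim a^2m^{2\alpha-t}\le c^2$. Finally,
$$N\log(2D)\gtrsim k^{\kappa-1}\log d\ge\max(K^\kappa n/k,\ \log d).$$
Lemma 6 gives $\sup_f\mathrm{MEPR}^2\gtrsim1/k$, as required. ∎

## V. Two Further Applications

### A. The Classes $S_r(\alpha;C)$

A member of $S_r(\alpha;C)$ has the form $\sum_{|T|=r}g^T(x_T)$ with $\|g^T\|_2+|g^T|_\alpha^2\le C$. We consider the members with values in $[0,1]$. This representation is not unique, and a rough function of few variables can be divided among many sets T. This changes the sample size.

**Corollary 1.** For every sufficiently small fixed ε,
$$n^*(S_r(\alpha;C),\epsilon)\asymp\log d+\max_{1\le s\le r}d^{\,s\mu_s},\qquad\mu_s=\begin{cases}\dfrac{2r-s-1}{2\alpha},&2\alpha\le2r-s-1,\\[2mm]\dfrac{2(r-s)}{2\alpha-s+1},&\text{otherwise.}\end{cases}$$

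Among these classes, only the additive ones have logarithmic sample size. For $r=2$ the order is $d^{1/\alpha}$.

*Proof of Corollary 1:* These $\mu_s$ solve (10) for $b_s=r-s$. The component $f_S=\sum_{T\supset S}\Pi_Sg^T$ has at most $d^{r-|S|}$ summands, each of bounded seminorm. So the class lies in $\mathcal A_b$ after a change of C, and the upper bound follows from Theorem 1.

Conversely, take any $\frac12+F$ from the lower bound of Theorem 1. Divide each of its components, including the constant, equally among the $\binom{d-|S|}{r-|S|}$ sets $T\supset S$. The resulting $g^T$ have seminorm $O(a)$ and $L_2$ norm $O(a)+o(1)$. Hence $\frac12+F\in S_r(\alpha;C)$ for small a and large d. ∎

### B. Arbitrary Feature Distributions

We now drop Assumption 1. Let $2\alpha>r$, so that the members of $\mathcal A$ can be taken continuous. Put $\zeta=r-1+r(r+1)/(2\alpha)$. Let $n^{**}(\epsilon)$ be the least n for which some classifier has MEPR at most ε for every $f\in\mathcal A$ and every distribution of X.

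**Theorem 3.** For every sufficiently small fixed ε, as $d\to\infty$,
$$d^\zeta/\log d\ \lesssim\ n^{**}(\epsilon)\ \lesssim\ d^\zeta(\log d)^3,$$
with constants that may also depend on ε.

*Proof of Theorem 3:* The concentration, symmetrization and contraction inequalities used here are in [4].

*Upper bound.* By symmetrization and contraction, least squares over $\mathcal A$ has squared-error risk at most a constant times
$$\mathfrak R=E\sup_{f\in\mathcal A}\Big|\frac1n\sum_i\sigma_if(X_i)\Big|.$$
Fix f and m, and sort the numbers $\|\Delta_mf_S\|_2$ in decreasing order. Their squares sum to at most 1. By Lemma 3 and part 1) of Lemma 4, the squares after the first $rkd^{r-1}$ sum to $O(1/k)$. Apply Cauchy–Schwarz on the blocks determined by $k=1,2,4,\dots$. Together with (3), this gives
$$\sum_S\|\Delta_mf_S\|_2\lesssim\min\{d^{(r-1)/2}\log d,\ d^rm^{-\alpha}\}.$$

An orthonormal basis $\{\varphi\}$ of the range of $P_m$ on $[0,1]^S$ satisfies $\sum\varphi(x)^2\lesssim m^r$. Let $\Gamma_{m,S}$ be the Euclidean norm of the vector $(n^{-1}\sum_i\sigma_i\varphi(X_i))_\varphi$. Its mean is $\lesssim(m^r/n)^{1/2}$, and the bounded differences inequality gives $E\max_S\Gamma_{m,S}\lesssim(m^r\log d/n)^{1/2}$.

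The series $\sum_m\Delta_mf_S$ converges uniformly to $f_S$. Splitting the sum over m at $d^{(r+1)/(2\alpha)}$, we obtain
$$\mathfrak R\lesssim\Big(\frac{\log d}n\Big)^{1/2}\sum_mm^{r/2}\min\{d^{(r-1)/2}\log d,\ d^rm^{-\alpha}\}\lesssim\Big(\frac{d^\zeta\log^3d}n\Big)^{1/2}.$$
Inequality (2) holds for every feature distribution, so the upper bound follows.

*Lower bound.* Take r disjoint groups $I_l$ of $k=\lfloor d/r\rfloor$ variables, and let $m=\lfloor k^{(r+1)/(2\alpha)}\rfloor$. Let X be uniform on a list $x^1,\dots,x^N$ of points in the grid of peaks. For a small constant a, set
$$F=a\sum_{i\le N}\sigma_iW_i,\qquad W_i(x)=\prod_{l=1}^r\frac1k\sum_{j\in I_l}\sum_{c\le m}\psi_{m,c}(x_j)\psi_{m,c}(x_j^i).$$
Note that $W_i(x^i)=1$. We will find $N\gtrsim d^\zeta/\log d$ points such that, with probability at least $1/2$ over σ:

- (i) $\|F\|_\infty\lesssim a$;
- (ii) every product of bumps has coefficient $O(ak^{-(r+1)/2})$ in F;
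- (iii) $N^{-1}\sum_i|F(x^i)-a\sigma_i|\le a/8$.

By (i) and (ii), $\frac12+F\in\mathcal A$. By (iii), $\|F\|_1\ge u:=7a/8$, and $\langle F,g\rangle\ge u/2$ forces $N^{-1}\sum_i\sigma_ig(x^i)\ge5/16$. Hoeffding's inequality and Lemma 5, with $v=1/2$, then give $n^{**}\gtrsim N$.

For $r=1$, take $N=m$ and let every coordinate of $x^i$ be the positive peak of the ith interval. All three properties are immediate.

For $r\ge2$, put $\theta=\frac k4\log(1+m)$ and $N=\lfloor(km)^r/\theta\rfloor$. Draw the points independently and uniformly from the grid. It suffices to show that each property has probability tending to 1 over the points and signs jointly.

Property (iii) follows from $E(F(x^i)/a-\sigma_i)^2\le N(km)^{-r}\le1/\theta$.

For (ii), each coefficient is $ak^{-r}$ times a sum of independent symmetric variables bounded by 1. The variance of that sum is $Nm^{-r}\lesssim k^{r-1}/\log d$. Bernstein's inequality and a union bound over the $(km)^r$ coefficients give (ii).

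For (i), fix a grid point x. Then $W=W_i(x)$ is a product of r independent averages. Each averages k independent variables that equal 1 or $-1$ with probability $1/(2m)$ each, and 0 otherwise. Let U be the largest absolute value of these averages. Bennett's inequality gives, for $0\le y\le1$,
$$P(U\ge y)\le2re^{-J(y)},\qquad J(y)=\tfrac12ky\log(1+my)\ge2\theta y^2.$$
Since $r\ge2$, we have $\theta|W|\le\theta U^2\le J(U)/2$. If $\theta|W|>1$, then $J(U)\ge J_0:=J(\theta^{-1/2})$, and $J_0$ grows at least like a positive power of d. Hence, for large d,
$$E\big[e^{\theta|W|};\ \theta|W|>1\big]\le4re^{-J_0/2}\le1/N.$$
It follows that $E\cosh(\theta W)\le1+\theta^2(km)^{-r}+1/N$, and so $Ee^{\theta F(x)/a}\le e^{\theta+1}$. The maximum of $|F|$ is attained on the grid, which has $(2m)^{rk}\le e^{8r\theta}$ points. A union bound gives $\|F\|_\infty\le(8r+2)a$ with probability tending to 1. ∎
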